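# The Order of Moments Needed for Model-Free Variable Selection with Matrix Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace difference of Li and Dong (2020) selects the active rows of a $p\times q$ matrix normal predictor from first-order moments, and it is known to miss symmetric link functions. We ask which links it misses whatever the row and column covariances are, and what order of moments repairs this. All links considered grow at most exponentially, as do the gradients of the analytic ones. For real-analytic links, we give a formula for the least order at which a row becomes detectable. When the predictor is centered, order $\min(p,q)+1$ detects every active row of such a link for almost every covariance, and no smaller order does so for all such links. For bounded smooth links, no fixed order suffices once $\min(p,q)\ge 2$. More generally, when the mean ranges over the matrices of rank at most $s$, a fixed order suffices for all measurable links if and only if $\min(p,q)\le 2s+1$, and we find the smallest such order. In the finite cases, with additive noise and fixed dimensions, a higher-order maximum ratio criterion recovers a nonempty proper active set consistently at almost every parameter value.

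**Keywords:** Information exponent; Inverse moments; Matrix normal distribution; Maximum ratio criterion; Model-free variable selection

## 1 Introduction

Matrix-valued predictors arise when measurements are indexed by two factors, such as the channels and time points of an electroencephalogram. To find the rows that matter for a response $Y$, Li and Dong (2020) assumed that $X$ is centered matrix normal with row covariance $U$ and column covariance $V$. They ranked the rows by a trace difference and cut the ranking with a maximum ratio criterion (MRC). Their consistency theorem requires each active row of $\Psi=U^{-1}E(XY)V^{-1}$ to be nonzero. By Stein's lemma, $\Psi$ is the mean gradient of the link $g(X)=E(Y\mid X)$, and they explained the requirement as excluding symmetric links such as $X_{j1}^2$.

Symmetry is not the only obstacle. Consider the odd link
$$
g(X)=X_{31}(X_{11}X_{22}-X_{12}X_{21}). \tag{1}
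$$
Its mean derivative in $X_{31}$ is $U_{12}V_{12}-U_{12}V_{21}=0$. The third row is therefore missed for every $U$ and $V$. Adding quadratic terms does not help, because $g$ is uncorrelated with all quadratic forms. This leads us to ask which links are missed under every matrix normal law, and how many moments are needed to find them.

Symmetric links have long been studied in sufficient dimension reduction. Cook and Weisberg (1991) and Li and Wang (2007) supplemented sliced inverse regression (Li, 1991) with second moments, and Yin and Cook (2003) used third moments. Yu et al. (2016) adapted first- and second-order methods to variable selection, and Li et al. (2010) extended them to matrix-valued predictors. At one fixed normal law, no fixed order finds all links. The order required is the information exponent of Ben Arous et al. (2021), and Damian et al. (2024) showed that it can remain arbitrarily large after any transformation of the response.

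Such examples are fragile. Cornacchia et al. (2025) proved, with quantitative bounds for single-index models, that a random shift of the mean reduces the order to one. If the mean is zero and the covariance is unrestricted, the normal family is complete for even functions, and it follows that order two suffices for almost every covariance. Neither argument applies to a Kronecker covariance with a zero or low-rank mean, as (1) shows. To our knowledge, the required order has not been studied in this setting.

In this article, we determine that order for means of every rank, under the growth conditions of Section 2. Table 1 gives the answer for centered predictors. For means of rank at most $s$, the order needed for measurable links becomes finite exactly when $s$ reaches $\lfloor\min(p,q)/2\rfloor$. From that point on, it equals the order needed for analytic links.

**Table 1** The smallest order that detects all active rows of each link in a class, for almost every separable covariance and mean zero.

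| Predictor | Analytic links | Measurable links |
|---|---|---|
| Vector | $2$ | $2$ |
| Matrix with $\min(p,q)\ge2$ | $\min(p,q)+1$ | $\infty$ |
| $2\times2\times2$ array | $\infty$ | $\infty$ |

Section 2 defines the higher-order trace differences. Section 3 treats analytic links and Section 4 treats general links. Section 5 gives the consequences for selection procedures, and Section 6 contains some discussion. All proofs are in the Appendix. The results for columns follow by transposition.

## 2 The General Framework

Let $X\sim N_{p,q}(\mu,U,V)$ with $U$ and $V$ positive definite, and write $\theta=(\mu,U,V)$ and $r=\min(p,q)$. Then $X=\mu+AZB^{\mathrm T}$, where $AA^{\mathrm T}=U$, $BB^{\mathrm T}=V$, and $Z$ has independent standard normal entries. The two main settings are a binary response with $\Pr(Y=1\mid X)=g(X)$ and the additive model
$$
Y=g(X)+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp X,\quad E(\varepsilon)=0. \tag{2}
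$$

Let $\mathcal G$ be the class of measurable functions with $|g(x)|\le Ce^{C\|x\|}$ for some $C$. Let $\mathcal G_{\rm an}$ consist of the real-analytic functions that belong to $\mathcal G$ together with their first derivatives. Denote by $x_{-j,\cdot}$ the matrix $x$ without its $j$th row. The active row set $\mathcal A$ consists of those $j$ for which $g$ is not almost everywhere equal to a function of $x_{-j,\cdot}$.

Let $\Pi_k$ and $\Pi_{k,-j}$ be the least squares projections onto the polynomials of degree at most $k$ in $X$ and in $X_{-j,\cdot}$, respectively. Define the trace difference of order $k$ as
$$
\delta_j^{(k)}(\theta)=\operatorname{Var}(\Pi_k g)-\operatorname{Var}(\Pi_{k,-j}g).
$$
With $\Gamma=E\{(X-\mu)Y\}$, we have $\operatorname{Var}(\Pi_1g)=\operatorname{tr}(U^{-1}\Gamma V^{-1}\Gamma^{\mathrm T})$. Thus $\delta_j^{(1)}$ is the quantity $\delta_j^{\rm row}$ of Li and Dong (2020).

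For an explicit formula, relabel the rows so that $j=p$ and take $A$ and $B$ to be the lower triangular Cholesky factors. Then $X_{-p,\cdot}$ is an invertible affine function of $Z_{-p,\cdot}$. In terms of the Hermite polynomials $H_\alpha$, indexed by $p\times q$ arrays $\alpha$ of nonnegative integers,
$$
\delta_p^{(k)}(\theta)=\sum_{|\alpha|\le k,\ \alpha_{p,\cdot}\ne0}\frac{\gamma_\alpha^2}{\alpha!},\qquad \gamma_\alpha=E\{YH_\alpha(Z)\}. \tag{3}
$$

We hold the link fixed and let the predictor distribution vary. Since centering changes the link, the family of means matters. For $0\le s\le r$, let $\mathcal M_s$ be the set of $p\times q$ matrices of rank at most $s$, and let $\Theta_s=\{\theta:\mu\in\mathcal M_s\}$. The centered model is $\Theta_0$. "Almost every $\theta\in\Theta_s$" refers to Lebesgue measure on $(C_1,C_2,U,V)$, where $\mu=C_1C_2^{\mathrm T}$ and both factors have $s$ columns. The *detection order* of an active row is
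$$
\kappa_{j,s}(g)=\min\{k\ge1:\ \delta_j^{(k)}(\theta)>0\text{ for some }\theta\in\Theta_s\}.
$$

Write $Tg(\mu;U,V)=E_\theta\{g(X)\}$, and let $\partial_{jl}$ denote differentiation in the $(j,l)$ entry. A function *vanishes to order $k$* on a set if all its derivatives of orders $0,\ldots,k-1$ are zero there.

**Proposition 1.** *Suppose $g\in\mathcal G$.*

1. *$\delta_j^{(k)}(\theta)=0$ if and only if $\partial_{jl}Tg(\cdot\,;U,V)$ vanishes to order $k$ at $\mu$ for every $l$.*
2. *If $j\notin\mathcal A$, then $\delta_j^{(k)}(\theta)=0$ for all $k$ and $\theta$.*
3. *If $j\in\mathcal A$, then $\kappa_{j,s}(g)<\infty$. For $k\ge\kappa_{j,s}(g)$, we have $\delta_j^{(k)}(\theta)>0$ for almost every $\theta\in\Theta_s$.*

Hence a row is missed everywhere below its detection order, and is found almost everywhere from that order on. For a class $\mathcal C$ of links, define
$$
K_s(\mathcal C)=\sup\{\kappa_{j,s}(g):\ g\in\mathcal C,\ j\text{ is active for }g\}.
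$$
Our goal is to compute $K_s(\mathcal G_{\rm an})$ and $K_s(\mathcal G)$.

## 3 Detection with Analytic Links

Section 3.1 gives the detection order of an individual row, and Section 3.2 finds its largest value. Section 3.3 shows that the resulting bound has no analogue for three-way arrays.

### 3.1 The Detection Order of an Individual Row

A *shape* is an integer sequence $\lambda=(\lambda_1\ge\cdots\ge\lambda_r\ge0)$. For $c\ge1$, let $\lambda'_c$ be the number of parts that are at least $c$, and let $m_c=\lambda'_c-\lambda'_{c+1}$ be the number equal to $c$. Let $D_i(x)$ be the leading $i\times i$ minor of $x$, with $D_0=1$, and put
$$
D_\lambda=\prod_{c\ge1}D_{\lambda'_c},\qquad \mathcal P_\lambda=\operatorname{Span}\{D_\lambda(AxB^{\mathrm T}):\ A,B\text{ invertible}\}.
$$
We use the classical Cauchy decomposition (De Concini et al., 1980). It states that the space of polynomials in $x$ is the direct sum of the $\mathcal P_\lambda$, and that these spaces are irreducible and pairwise nonisomorphic under the substitutions $x\mapsto AxB^{\mathrm T}$.

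A shape *occurs* in a polynomial if the corresponding component is nonzero. For $g\in\mathcal G_{\rm an}$, let $\Lambda_j(g)$ be the set of shapes that occur in the Taylor series at zero of at least one of $\partial_{j1}g,\ldots,\partial_{jq}g$. Finally, define
$$
\omega_s(\lambda)=\sum_{c\text{ odd}}(m_c-s)_+,\qquad a_+=\max(a,0).
$$

**Theorem 1.** *Suppose $g\in\mathcal G_{\rm an}$, $j\in\mathcal A$ and $0\le s\le r$. Then*
$$
\kappa_{j,s}(g)=1+\min_{\lambda\in\Lambda_j(g)}\omega_s(\lambda).
$$

The number $\omega_0(\lambda)$ counts the odd parts of $\lambda$. Thus the $j$th row of $\Psi$ is zero for all $(U,V)$ exactly when every shape in $\Lambda_j(g)$ has an odd part. The special role of shapes with only even parts is familiar from zonal polynomials (James, 1961).

When $q=1$, a shape is just a degree, and the condition says that $g$ has an odd derivative in its $j$th argument. This is the usual symmetry. When $r\ge2$, a polynomial of even degree can have a shape with odd parts. For link (1), we have $\Lambda_3(g)=\{(1,1)\}$, so the detection orders for $s=0,1,2$ are $3,2,1$.

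### 3.2 The Largest Detection Order

Define
$$
k^*=\begin{cases}1+\min(p,q),& s=0,\\[2pt] 1+\{\min(p-1,q)-s\}_+,& 1\le s\le r.\end{cases} \tag{4}
$$

**Theorem 2.** *For all $p,q$ and $0\le s\le r$, we have $K_s(\mathcal G_{\rm an})=k^*$. For $s=0$, the maximum is attained by row $r$ of the bounded link $\sin(D_{r-1})\cos(D_r)$. For $s\ge1$, it is attained by row $p$ of $x_{p1}D_{\min(p-1,q)}$.*

By part 1 of Proposition 1, the detection order depends only on the submatrix that enters $g$. If $\mathcal B$ is the active column set, order $1+\min(|\mathcal A|,|\mathcal B|)$ therefore suffices for an analytic link, however large $p$ and $q$ are. Third-order moments can already be necessary for a $2\times2$ active submatrix.

### 3.3 Three-Way Arrays

**Proposition 2.** *Let $X$ be a centered normal $2\times2\times2$ array with covariance $U_1\otimes U_2\otimes U_3$. For every $k$, there is a nonzero polynomial $f$ such that $E\{f(X)P(X)\}=0$ for all positive definite $U_1,U_2,U_3$ and all polynomials $P$ of degree at most $k$.*

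Thus, with a third index, no fixed order suffices even for polynomial links.

## 4 Detection with General Links

Without analyticity, the answer depends on whether the rank of the mean reaches half of the smaller dimension.

**Theorem 3.** *Suppose $r\le2s+1$. Then $K_s(\mathcal G)=k^*$.*

**Theorem 4.** *Suppose $r\ge2s+2$. For every $k\ge1$, there is an infinitely differentiable $f$ with $|f|\le1$ and active rows $1,\ldots,2s+2$ such that*
$$
E_\theta\{f(X)P(X)\}=0 \tag{5}
$$
*for every $\theta\in\Theta_s$ and every polynomial $P$ of degree at most $k$. In particular, $K_s(\mathcal G)=\infty$.*

For $s=0$, the link is elementary. Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=0$ on $(-\infty,1/2]$ and $\eta(1)=1$. We may take
$$
f(x)=\eta(D_2)\,\operatorname{Re}\left\{\frac{2\sqrt{D_2}}{x_{11}+x_{22}+\mathrm i(x_{21}-x_{12})}\right\}^{k+1}, \tag{6}
$$
with $f=0$ where $D_2\le1/2$. The power in (6) is a matrix coefficient of a discrete series representation of Bargmann (1947). For $s\ge1$, we use the representations of Speh (1983) instead.

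Equation (5) holds at every parameter value, so it also covers smaller families of means. For example, the means with additive row and column effects of Allen and Tibshirani (2010) lie in $\mathcal M_2$.

## 5 Consequences for Selection Procedures

### 5.1 Maximum Ratio Criterion of Higher Order

Let $(X^{(i)},Y^{(i)})$, $i=1,\ldots,n$, be an i.i.d. sample. Fix the scale by $V_{11}=1$, and let $\hat\theta$ be a $\sqrt n$-consistent estimator based on the predictors alone. Define $\hat\delta_j^{(k)}$ by replacing $\gamma_\alpha$ in (3) with
$$
\hat\gamma_\alpha=n^{-1}\sum_{i=1}^nY^{(i)}H_\alpha(\hat Z^{(i)}),\qquad \hat Z^{(i)}=\hat A^{-1}(X^{(i)}-\hat\mu)\hat B^{-\mathrm T}.
$$
Sort these $p$ statistics in decreasing order, and let $\hat{\mathcal A}^{(k)}$ contain the rows above the largest ratio of consecutive values. With $k=1$ and maximum likelihood estimators, this is the original MRC.

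**Theorem 5.** *Suppose model (2) holds with $g\in\mathcal G$ and $0<\operatorname{Var}(\varepsilon)<\infty$, and let $p,q,k$ be fixed.*

1. *If $\mathcal S=\{j:\delta_j^{(k)}(\theta)>0\}$ satisfies $0<|\mathcal S|<p$, then $\Pr(\hat{\mathcal A}^{(k)}=\mathcal S)\to1$ as $n\to\infty$.*
2. *Assume $0<|\mathcal A|<p$ and $k\ge k^*$. If $g\in\mathcal G_{\rm an}$ or $r\le2s+1$, then $\Pr(\hat{\mathcal A}^{(k)}=\mathcal A)\to1$ for almost every $\theta\in\Theta_s$.*

Part 2 makes no assumption on $\Psi$, although its exceptional null set depends on the link. For link (1) with $\mu=0$, we have $\Psi_{11}=U_{23}V_{12}$ and $\Psi_{22}=U_{13}V_{11}$. By part 1, the criteria of orders one and two converge to the wrong set $\{1,2\}$ for almost every $(U,V)$.

### 5.2 Inverse Moments for a Binary Response

In model (2), transforming the response may lower the detection order. For a binary response it cannot.

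**Proposition 3.** *Suppose $Y$ is binary and $\delta_j^{(k)}(\theta)=0$. Then there is a binary $Y^*$ with $Y^*\perp\!\!\!\perp X\mid X_{-j,\cdot}$ such that $(X,Y)$ and $(X,Y^*)$ have the same class probabilities and the same class moments up to order $k$.*

This applies to $g=(1+f)/2$, where $f$ is one of the bounded links in Theorems 2 and 4. For instance, take $f=\sin(x_{11})\cos(D_2)$ and $\mu=0$. For every $(U,V)$, the first two inverse moments agree with those of a model in which row 2 is inactive. The population kernels of sliced inverse regression, sliced average variance estimation and directional regression cannot distinguish the two models, whether they are folded or vectorized.

## 6 Concluding Remarks

We have found the order of moments that model-free row selection requires under a matrix normal predictor. The Kronecker structure reduces the number of covariance parameters, and in doing so it allows cancellations that no choice of those parameters removes.

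Three points deserve further study. First, our results concern identification and fixed-dimensional consistency. They give no lower bound on a nonzero trace difference, and hence no sample size. Second, the negative results restrict moments of a fixed order and do not apply to nonparametric measures of conditional dependence. Third, it would be useful to know whether piecewise linear links behave like analytic links or like smooth ones.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Take $j=p$ and $A,B$ as in (3). Differentiating the normal density gives
$$
E\{g(X)H_\alpha(Z)\}=\partial_w^\alpha\, Tg(\mu+AwB^{\mathrm T};U,V)\big|_{w=0}. \tag{7}
$$
Since $Ae_p$ is a nonzero multiple of $e_p$, the derivatives in the last row of $w$ span the same space as those in the last row of $\mu$. Part 1 now follows from (3).

By completeness of the Hermite polynomials, row $p$ is inactive if and only if $\gamma_\alpha=0$ whenever $\alpha_{p,\cdot}\ne0$. This gives part 2 and the finiteness in part 3. Finally, $Tg$ is an integral against an exponential family density, so it is real-analytic in $\theta$. Hence $\delta_p^{(k)}$ is analytic on the connected open domain of $(C_1,C_2,U,V)$. Unless it is identically zero, its zero set is null. ∎

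### A.2 Proof of Theorem 1

Call a linear space of functions *invariant* if it is closed under all invertible substitutions $x\mapsto AxB^{\mathrm T}$. The Cauchy decomposition has the following consequence.

**(F)** An invariant space contains a polynomial if and only if it contains $D_\lambda$ for every shape $\lambda$ occurring in that polynomial.

Fix $s$. Let $\mathcal N_k$ be the invariant space of all $f\in\mathcal G$ such that $E_\theta\{f(X)P(X)\}=0$ whenever $\theta\in\Theta_s$ and $\deg P<k$. By (7), $f\in\mathcal N_k$ if and only if $Tf(\cdot\,;U,V)$ vanishes to order $k$ on $\mathcal M_s$ for all $U,V$.

**Lemma 1.** *$D_\lambda\in\mathcal N_k$ if and only if $k\le\omega_s(\lambda)$.*

*Proof.* For Cholesky factors $A$ and $B$, the polynomial $D_\lambda(AxB^{\mathrm T})$ is a positive multiple of $D_\lambda(x)$. It therefore suffices to find the exact order to which the polynomial $F(\mu)=E\{D_\lambda(\mu+Z)\}$ vanishes on $\mathcal M_s$.

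*Step 1: vanishing.* Let $I_c=\{i:\lambda_i=c\}=\{\lambda'_{c+1}+1,\ldots,\lambda'_c\}$, and let $I$ be the union of the $I_c$ with $c$ odd. Exactly $c$ of the minors in $D_\lambda$ contain the rows $I_c$, and the others contain none of them. Hence $F(O\mu)=\det(O)^cF(\mu)$ for every orthogonal $O$ acting on these rows. In particular, $F$ is odd in each row of $I$, so every monomial of $F$ contains an entry from each such row.

If $\mu\in\mathcal M_s$, these orthogonal transformations can make $(m_c-s)_+$ rows of each block $I_c$ zero. Thus $F$ vanishes to order $\omega_s(\lambda)$ at $\mu$. It also vanishes to order $|I|$ at zero, so by (7), $D_\lambda(Z)$ is orthogonal to all polynomials of degree less than $|I|$.

*Step 2: a positive moment.* Only the leading $r\times r$ block enters $D_\lambda$, so we work with that block. Define
$$
u_t=\sum_{c\text{ odd},\ m_c\ge t}e_{\lambda'_{c+1}+t},\qquad P(x)=\prod_{c\text{ odd}}\prod_{t=1}^{m_c}u_t^{\mathrm T}xu_t .
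$$
We claim that $E\{D_\lambda(Z)P(Z)\}>0$. Let $a_i=\sum_\sigma\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(i)}$, where $\sigma$ runs over the permutations of $1,\ldots,i$, and let $a_0=1$. Then $\langle a_i,Z^{\otimes i}a_i\rangle=i!\,D_i(Z)$. Put
$$
v=\bigotimes_{c\ge1}a_{\lambda'_c}\ \otimes\bigotimes_{c\text{ odd}}(u_1\otimes\cdots\otimes u_{m_c}),
$$
and let $d$ be the number of indices of this tensor. Then $\langle v,Z^{\otimes d}v\rangle$ is a positive multiple of $D_\lambda(Z)P(Z)$.

The moment $E(Z_{ij}Z_{i'j'})$ equals one when $i=i'$ and $j=j'$, and is zero otherwise. Wick's formula therefore gives
$$
E\langle v,Z^{\otimes d}v\rangle=\sum_\tau v(\tau)^2 .
$$
Here $\tau$ runs over the pairings of the $d$ indices, and $v(\tau)$ is the contraction of $v$ along $\tau$.

It remains to exhibit one nonzero contraction. For each odd $c$, contract the first $\lambda'_{c+1}$ indices of $a_{\lambda'_c}$ with $a_{\lambda'_{c+1}}$. This leaves $\lambda'_{c+1}!$ times the alternating sum of tensor products of the $e_i$, $i\in I_c$. Contracting that sum with $u_1\otimes\cdots\otimes u_{m_c}$ gives the determinant of an identity matrix. Every index has now been used, which proves the claim.

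*Step 3: sharpness.* By (7), $P(\partial)F(0)=E\{D_\lambda(Z)\tilde P(Z)\}$, where $\tilde P-P$ has degree less than $|I|$. Steps 1 and 2 give $P(\partial)F(0)>0$.

The factors of $P(\partial)$ are derivatives in the directions $u_tu_t^{\mathrm T}$. Write $P(\partial)=L_1L_2$, where $L_1$ collects the factors with $t\le s$. Then $L_2$ has order $\omega_s(\lambda)$. If $L_2F$ were zero on $\mathcal M_s$, it would be zero on the linear span of the $u_tu_t^{\mathrm T}$ with $t\le s$. That would give $L_1L_2F(0)=0$, a contradiction. ∎

**Lemma 2.** *Let $f\in\mathcal G$ be real-analytic, with homogeneous Taylor terms $f_d$ at zero. Then $f\in\mathcal N_k$ if and only if every $f_d\in\mathcal N_k$.*

*Proof.* Suppose $f\in\mathcal N_k$, $\theta\in\Theta_s$ and $\deg P<k$. For $t>0$, the parameter of $tX$ is also in $\Theta_s$, so $E\{f(tX)P(X)\}=0$. The Taylor remainder of $f$ after degree $N$ is at most $C_N\|x\|^{N+1}e^{C\|x\|}$ in absolute value. Hence
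$$
\sum_{d\le N}t^dE\{f_d(X)P(X)\}=O(t^{N+1})\quad\text{as }t\downarrow0,
$$
and every coefficient is zero.

Conversely, suppose every $f_d\in\mathcal N_k$. By invariance, it suffices to consider $X=\nu+Z$ with $\nu\in\mathcal M_s$ and a homogeneous $P$ of degree less than $k$. Let $Q_i(x)=P(x)\langle\nu,x\rangle^i$. For any $h\in\mathcal G$,
$$
E\{(hP)(t\nu+Z)\}=e^{-t^2\|\nu\|^2/2}\sum_{i\ge0}\frac{t^i}{i!}E\{h(Z)Q_i(Z)\}. \tag{8}
$$
Taking $h=f_d$ shows that $E\{f_d(Z)Q_i(Z)\}=0$ for all $d$ and $i$. By homogeneity, $f_dQ_i$ integrates to zero over the unit sphere.

The function $\rho\mapsto\int_{\|u\|=1}f(\rho u)Q_i(u)\,du$ is thus analytic on $\mathbb R$ with zero Taylor series, so it vanishes. Polar coordinates give $E\{f(Z)Q_i(Z)\}=0$. Now apply (8) with $h=f$ and $t=1$. ∎

For $g\in\mathcal G_{\rm an}$, we have $\partial_{jl}Tg=T\partial_{jl}g$. By Proposition 1, $\kappa_{j,s}(g)>k$ if and only if $\partial_{jl}g\in\mathcal N_k$ for every $l$. By Lemma 2, (F) and Lemma 1, this holds if and only if $k\le\omega_s(\lambda)$ for all $\lambda\in\Lambda_j(g)$. This proves Theorem 1. ∎

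### A.3 Proof of Theorem 2

Note that $k^*=r-s+1$ unless
$$
1\le s<p\le q, \tag{9}
$$
in which case $k^*=p-s$. The next lemma accounts for the difference.

**Lemma 3.** *Let $2\le p\le q$ and $c\ge1$. If $G$ is a polynomial and $h_l=\partial_{pl}G\in\mathcal P_{(c,\ldots,c)}$ for every $l$, where the shape has $p$ parts, then every $h_l$ is zero.*

*Proof.* Each $h_l$ satisfies $h_l(Ax)=\det(A)^ch_l(x)$. Adding a multiple of row 1 to row $p$ leaves it unchanged, so $\sum_mx_{1m}\partial_{pm}h_l=0$. Since $\partial_{pm}h_l=\partial_{pl}h_m$, the polynomial $\sum_mx_{1m}h_m$ does not depend on row $p$. It is also homogeneous of degree $c$ in that row, so it is zero.

Interchanging rows 1 and $p$ gives $\sum_mx_{pm}h_m=0$. Differentiating in $x_{pl}$ and using Euler's identity yields $(1+c)h_l=0$. ∎

*Upper bound.* Every shape has $\omega_s(\lambda)\le r-s$, so Theorem 1 gives $\kappa_{j,s}(g)\le r-s+1$. Suppose (9) holds and equality is attained, with $j=p$. Since $s\ge1$, the equation $\omega_s(\lambda)=p-s$ forces all $p$ parts of $\lambda$ to equal one odd number. Choose a homogeneous Taylor term $G$ of $g$ that depends on row $p$. Its derivatives $\partial_{pl}G$ have a common degree, so they lie in a single $\mathcal P_{(c,\ldots,c)}$. This contradicts Lemma 3.

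*Lower bound.* For $s\ge1$, the set $\Lambda_p$ of the stated link consists of one shape, with $\min(p-1,q)$ parts equal to one. Theorem 1 gives detection order $k^*$.

For $s=0$, the stated link involves only the first $r$ rows, so we may take $p=r$ by part 1 of Proposition 1. With Cholesky factors,
$$
g(AZB^{\mathrm T})=\sin\{aD_{r-1}(Z)\}\cos\{bD_r(Z)\}
$$
for some $a,b>0$. This is odd in each of the first $r-1$ rows of $Z$ and even in row $r$. A nonzero $\gamma_\alpha$ with $\alpha_{r,\cdot}\ne0$ must therefore have $|\alpha|\ge(r-1)+2$. Row $r$ is active, so its detection order is $r+1$. ∎

### A.4 Proof of Proposition 2

Index the array by $\{0,1\}^3$ and consider the classical seminvariants
$$
\begin{aligned}
b&=(x_{000}x_{011}-x_{010}x_{001})(x_{000}x_{101}-x_{100}x_{001})(x_{000}x_{110}-x_{100}x_{010}),\\
t&=x_{000}^2x_{111}-x_{000}(x_{100}x_{011}+x_{010}x_{101}+x_{001}x_{110})+2x_{100}x_{010}x_{001}.
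\end{aligned}
$$
Both are unchanged when a multiple of slice 0 is added to slice 1 in any of the three directions. In each direction, both $b$ and $t^2$ have degree four in slice 0 and degree two in slice 1. Writing $X$ through the three Cholesky factors and a standard normal array $Z$, we get $f(X)=C f(Z)$ for every $f=\sum_{i=0}^Na_it^{2i}b^{N-i}$, with $C$ depending only on $N$ and the covariance.

The $N+1$ polynomials $t^{2i}b^{N-i}$ are linearly independent, as is seen by setting $x_{000}=1$ and $x_{100}=x_{010}=x_{001}=0$. Orthogonality of $f(Z)$ to all polynomials of degree at most $k$ imposes $\binom{k+8}{8}$ linear conditions on the $a_i$. Taking $N$ equal to this number gives a nonzero solution. ∎

### A.5 Proof of Theorem 3

The lower bound follows from Theorem 2. For the upper bound, let row $p$ be active for $g\in\mathcal G$, and suppose $\kappa_{p,s}(g)>k\ge1$. We show that $k<k^*$. Step 1 uses the principle that terms of lowest degree are harmonic (Howe, 1989). Step 2 is the two-column condition of Weyl (1939), with its proof. The order of vanishing in Step 3 goes back to De Concini et al. (1980).

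*Step 1: a harmonic leading term.* Put $F_l=\partial_{pl}Tg$. Let $d$ be the least degree of a nonzero Taylor term of $F_l(\cdot\,;U,V)$ at zero, over all $l$, $U$ and $V$. It is finite by Proposition 1. Replacing $g$ by $g(AxB^{\mathrm T})$ with Cholesky factors $A,B$ changes neither $d$ nor $\kappa_{p,s}(g)$. We may therefore assume that $d$ is attained at $U=I_p$, $V=I_q$.

Let $G$ be the Taylor term of degree $d+1$ of $Tg(\cdot\,;I_p,I_q)$. The polynomials $h_l=\partial_{pl}G$ are not all zero. For symmetric $S$, the heat equation gives
$$
\frac{d}{dt}F_l(\mu;I_p+tS,I_q)\Big|_{t=0}=\frac12\sum_{a,b}S_{ab}\sum_m\partial_{am}\partial_{bm}F_l(\mu;I_p,I_q).
$$
By the minimality of $d$, the left side has no Taylor term of degree $d-2$. The same argument applies to $V$. Hence
$$
\sum_m\partial_{am}\partial_{bm}h_l=0,\qquad \sum_m\partial_{ma}\partial_{mb}h_l=0 \tag{10}
$$
for all $a,b$ in the respective ranges. These identities are trivial if $d<2$.

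*Step 2: every shape occurring in $h_l$ has $\lambda'_1+\lambda'_2\le r$.* Since (10) is symmetric under transposition, we may assume in this step that $r=q$. Give the polynomials the inner product $\langle P,Q\rangle=P(\partial)Q(0)$. The adjoint of a substitution is the transposed substitution, so orthogonal complements of invariant spaces are invariant. The $\mathcal P_\lambda$ are therefore mutually orthogonal.

By (10), $h_l$ is orthogonal to the ideal $\mathcal J$ generated by the entries of $xx^{\mathrm T}$. It suffices to show that $\mathcal P_\lambda\subset\mathcal J$ when $a=\lambda'_1$ and $b=\lambda'_2$ satisfy $a+b>q$. By the Cauchy–Binet formula, it is enough to show that the product of an $a\times a$ minor and a $b\times b$ minor of $x$ lies in $\mathcal J$.

Up to sign, these minors are $\det W_1$ and $\det W_2$, where $W_1$ and $W_2$ are $q\times q$ matrices formed from $a$ and $b$ rows of $x$, respectively, and completed by coordinate vectors. Their product is $\pm\det(W_1W_2^{\mathrm T})$. The matrix $W_1W_2^{\mathrm T}$ has an $a\times b$ block of entries of $xx^{\mathrm T}$. Because $a+b>q$, every term of its determinant meets this block.

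*Step 3: the order of vanishing.* Each $F_l$ vanishes to order $k$ on the cone $\mathcal M_s$. So does $h_l=\lim_{t\to0}t^{-d}F_l(t\,\cdot\,;I_p,I_q)$, since all derivatives converge as well. The polynomials with this property form an invariant space. By (F), it contains $D_\lambda$ for each shape $\lambda$ occurring in some $h_l$.

At the diagonal matrix with $s$ ones followed by $r-s$ entries equal to $t$, the value of $D_\lambda$ is $t^{\lambda_{s+1}+\cdots+\lambda_r}$. Hence
$$
k\le\lambda_{s+1}+\cdots+\lambda_r .
$$
Step 2 and $r\le2s+1$ give $\lambda'_2\le s$, so $\lambda_i\le1$ for $i>s$. Thus $k\le r-s$, which completes the proof unless (9) holds.

Under (9), equality $k=p-s$ would force $\lambda'_1=p$, and then $\lambda'_2=0$ by Step 2. Every $h_l$ would lie in $\mathcal P_{(1,\ldots,1)}$, contradicting Lemma 3. ∎

### A.6 Proof of Theorem 4

Put $m=s+1$. Our link depends only on the leading $2m\times2m$ block of $X$, which is matrix normal with a mean of rank at most $s$. The conditional expectation of $P(X)$ given this block is a polynomial of degree at most $k$. We may therefore assume that $p=q=2m$.

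*The case $s=0$.* Let $z(x)$ be the denominator in (6). Since $|z(x)|^2=\|x\|^2+2\det x\ge4\det x$, the function $f$ is smooth and $|f|\le1$.

Write $X=AZB^{\mathrm T}$ with Cholesky factors, and let $R_\phi$ be the rotation through angle $\phi$. Then $R_\phi Z$ has the same law and the same determinant as $Z$. For fixed $Z$ with $\det Z>0$,
$$
z(AR_\phi ZB^{\mathrm T})=ae^{\mathrm i\phi}+be^{-\mathrm i\phi}
$$
for some complex $a,b$. This expression never vanishes, so $|a|\ne|b|$. By the binomial series, its power $-(k+1)$ has only Fourier frequencies of absolute value at least $k+1$. On the other hand, $P(AR_\phi ZB^{\mathrm T})$ is a trigonometric polynomial of degree at most $k$. Averaging over $\phi$ proves (5).

*The case $s\ge1$.* We use two published results.

(a) For all $m,k\ge1$, the group $GL_{2m}(\mathbb R)$ has a nonzero unitary representation $\pi$ in which every irreducible constituent of the restriction to $SO(2m)$ has a highest weight $\xi$ with $\xi_1\ge\cdots\ge\xi_{m-1}\ge|\xi_m|\ge k+1$. This is a Speh representation (Speh, 1983; Sahi and Stein, 1990). Its constituents are given by Sahi (1995) and Howe and Lee (1999); see also Gourevitch et al. (2015, Section 6).

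(b) If the irreducible representation of $SO(N)$ with highest weight $\xi$ is restricted to $SO(N-1)$, every resulting highest weight $\zeta$ satisfies $\zeta_i\ge|\xi_{i+1}|$ for $i<\lfloor N/2\rfloor$ (Goodman and Wallach, 2009, Chapter 8).

Apply (b) $m-1$ times. Every irreducible constituent of $\pi$ restricted to $SO(m+1)$, acting on the first $m+1$ coordinates, then has a highest weight with first entry at least $k+1$. It thus contains a frequency of at least $k+1$ under a plane rotation. Polynomials of degree at most $k$ have no such frequency under left multiplication, so the two representations of $SO(m+1)$ have no common constituent. By Schur orthogonality,
$$
\int_{SO(m+1)}\langle\pi(O)v_1,v_2\rangle\,Q(Ow)\,dO=0 \tag{11}
$$
for all vectors $v_1,v_2$, all matrices $w$, and all real polynomials $Q$ of degree at most $k$.

Choose a smooth unit vector $v$ of $\pi$, and define
$$
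f(x)=\eta(\det x)\operatorname{Re}\langle\pi(x)v,v\rangle,
$$
with $f=0$ on singular matrices. This function is smooth, and $|f|\le1$ because $\pi$ is unitary.

For $\theta\in\Theta_s$, write $X=AWB^{\mathrm T}$ with $W=\nu+Z$ and $\operatorname{rank}(\nu)\le m-1$. After multiplying $A$ on the right by an orthogonal matrix, we may assume that the first $m+1$ rows of $\nu$ are zero. Then $OW$ has the law of $W$ for $O\in SO(m+1)$. For invertible $W$,
$$
f(AOWB^{\mathrm T})=\eta\{\det(AWB^{\mathrm T})\}\operatorname{Re}\langle\pi(O)\pi(WB^{\mathrm T})v,\ \pi(A^{-1})v\rangle .
$$
Multiply by $P(AOWB^{\mathrm T})$, average over $O$, and apply (11) to obtain (5).

In both cases, $f$ is continuous, equals one at the identity, and vanishes when any row is set to zero. All $2m$ rows are therefore active. ∎

### A.7 Proofs of Theorem 5 and Proposition 3

Each $\hat\gamma_\alpha$ is a smooth function of $\hat\theta$ and of sample means of $Y$ times monomials in $X$. These products have finite variances, so $\hat\gamma_\alpha=\gamma_\alpha+O_P(n^{-1/2})$. Thus $\hat\delta_j^{(k)}$ has a positive limit for $j\in\mathcal S$, and $n\hat\delta_j^{(k)}=O_P(1)$ for $j\notin\mathcal S$.

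To bound the latter statistics from below, relabel so that $j=p$ and keep only the term of (3) with $H_\alpha(Z)=Z_{p1}$. The difference $\hat Z^{(i)}_{p1}-Z^{(i)}_{p1}$ is affine in $X^{(i)}$, with coefficients that are $O_P(n^{-1/2})$ and do not depend on $i$. Hence
$$
n\hat\delta_j^{(k)}\ge\Big\{W_n+n^{-1/2}\sum_{i=1}^n\varepsilon^{(i)}Z_{p1}^{(i)}+o_P(1)\Big\}^2,
$$
where $W_n$ depends only on the predictors. For almost every predictor sequence, the conditional law of the middle term converges to $N\{0,\operatorname{Var}(\varepsilon)\}$ by Lindeberg's theorem. The distribution functions converge uniformly, so $1/(n\hat\delta_j^{(k)})=O_P(1)$ regardless of $W_n$.

With probability tending to one, the rows in $\mathcal S$ are ranked first. Ratios within $\mathcal S$ and within its complement are $O_P(1)$, while the ratio between the two groups diverges. This proves part 1 of Theorem 5. Under the assumptions of part 2, Proposition 1 and Theorems 2 and 3 give $\mathcal S=\mathcal A$ for almost every $\theta\in\Theta_s$. ∎

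For Proposition 3, let $\Pr(Y^*=1\mid X)=E\{g(X)\mid X_{-j,\cdot}\}$. The difference between this link and $g$ consists of the Hermite terms that involve row $j$. By (3), all of them have degree greater than $k$. Hence $E\{YP(X)\}=E\{Y^*P(X)\}$ whenever $\deg P\le k$, and the same holds for $1-Y$ and $1-Y^*$. ∎
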